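# Sequential Corrections with Sampling Noise Reach Intersectional Fairness

Claude

*Autonomous unpublished manuscript*

## Abstract

A score can satisfy Demographic Parity for each of several sensitive attributes and still discriminate against their intersections. Corrections that treat one attribute at a time leave such a score unchanged, so they appear unable to deliver intersectional fairness. We prove that this obstruction disappears on a finite cohort when each correction uses freshly sampled quantiles. Repeated in any order, these corrections converge to the global correction over all intersectional cells, although no step reads two attributes. For a cohort of size $N$, the time scale is $N$ passes with two attributes and $N^{3/2}$ passes with three or more. Beyond this scale, the output converges to the global Wasserstein barycenter predictor. We give a finite-sample unfairness bound that is polynomial in the number of attributes, and we prove that both exponents in it are optimal.

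## Introduction

For one sensitive attribute, the most accurate predictor under Demographic Parity (DP) transports each group to a Wasserstein barycenter (Chzhen et al. 2020; Le Gouic, Loubes, and Rigollet 2020). Hu, Ratz, and Charpentier (2024) apply this correction to several attributes in turn. Their aim is to recover the barycenter of all intersectional cells through interpretable steps, whatever the order. The EquiPy package rests on the same principle (Fernandes Machado et al. 2025).

At the population level the principle fails because of *fairness gerrymandering* (Kearns et al. 2018). Every step fixes a score whose bias is confined to intersections, so repetition does not help.

We show that sampling noise changes the answer. Fluctuations displace the groups of one attribute relative to each other. This exposes a small part of the hidden bias to the other attributes, whose corrections remove it. The effect vanishes in the population limit, but over many passes it eliminates all intersectional bias.

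### Main Contributions

- We prove that single-attribute corrections with sampled quantiles converge to exact intersectional parity, with a limit that does not depend on the order.
- We show that they recover the optimal intersectionally fair predictor once the number of passes is large compared with $N$ (two attributes) or $N^{3/2}$ (three or more).
- We bound the unfairness of every intersection at finite $N$, with no assumption on densities, cell sizes or dependence between attributes. Matching lower bounds show that neither exponent can be improved.

All proofs are in the supplementary materials.

### Related Work

Replacing ranks by the order statistics of an independent sample goes back to Bell and Doksum (1965). For disjoint groups, Chzhen and Schreuder (2022) obtain exact finite-sample DP from randomized ranks, and Gorantla, Deshpande, and Louis (2023) build fair rankings from uniform interleavings. Our individual step is of this known type. The new question is what happens when it is alternated across crossing partitions.

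Methods for subgroup fairness constrain or audit the intersections explicitly (Kearns et al. 2018; Yang, Cisse, and Koyejo 2020). We know of no earlier proof that barycentric corrections of single attributes can achieve it.

Our mechanism is a Gibbs sampler, hence a product of projections (Diaconis, Khare, and Saloff-Coste 2010). The analysis borrows entropy production from Guo, Papanicolaou, and Varadhan (1988), recursive entropy splitting from Lu and Yau (1993), and the use of brackets from Hörmander (1967). Noise-induced motion along a set of equilibria is familiar in other settings (Katzenberger 1991).

### Notation

There are $r\ge2$ sensitive attributes $\boldsymbol A=(A_1,\dots,A_r)$, and $A_i$ takes $K_i<\infty$ values. A *cell* is a value $\boldsymbol a$ with probability $p_{\boldsymbol a}>0$. An *$A_i$-group* is a level set of $A_i$. We write $F$ and $Q$ for distribution and quantile functions, $\mathrm{KL}$ for relative entropy, and $\mathrm{MI}$ for mutual information. Unless stated otherwise, $C,c>0$ are absolute constants and $C_r,c_r>0$ depend only on $r$. We set
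$$\gamma_2=1,\qquad \gamma_k=3/2\quad(k\ge3).$$

## Background on Wasserstein Barycenters

The barycenter of measures $\nu_j$ on $\mathbb R$, with weights $w_j$ summing to one, minimizes $\sum_jw_j\mathcal W_2^2(\nu_j,\cdot)$. Its quantile function is $\sum_jw_jQ_{\nu_j}$ (Agueh and Carlier 2011). A barycenter of barycenters is therefore the overall barycenter. However, the law of a score in an $A_i$-group is the *mixture* of its laws in the cells of that group. Associativity does not apply to these mixtures.

## Problem Formulation

### Risk Measure

Let $S=f^*(\boldsymbol X,\boldsymbol A)=\mathbb E[Y\mid\boldsymbol X,\boldsymbol A]$ and $\mathcal R(Z)=\mathbb E(Y-Z)^2$.

**Assumption 1.** *$Y$ is square-integrable, and $S$ has a non-atomic law in each cell.*

This assumption holds throughout. The risk minimizer among predictors independent of $\boldsymbol A$ is (Chzhen et al. 2020; Le Gouic, Loubes, and Rigollet 2020)
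$$f_B=Q_B\big(F_{S|\boldsymbol A}(S)\big),\qquad Q_B=\sum_{\boldsymbol a}p_{\boldsymbol a}Q_{S|\boldsymbol a}.$$

### Unfairness Measure

**Definition 2.** *A subgroup of order $k$ is a set $G=\{\boldsymbol a:a_i\in\mathcal B_i\text{ for }i\in J\}$, where $|J|=k$ and the $\mathcal B_i$ are arbitrary sets of values. The unfairness of order $k$ is*
$$\mathcal U^{(k)}(Z)=\max_G\sup_z\big|\mathbb P(Z\le z,\boldsymbol A\in G)-\mathbb P(Z\le z)\,\mathbb P(\boldsymbol A\in G)\big|.$$

Subgroups are weighted by their mass, as in Kearns et al. (2018). Intersectional parity means $\mathcal U^{(r)}(Z)=0$. Applying a nondecreasing map to $Z$ cannot increase $\mathcal U^{(k)}$. We measure the initial bias by
$$\mathcal I=\mathrm{MI}(S;\boldsymbol A)\le\sum_i\log K_i.$$

### Preliminary Results

The correction of Hu, Ratz, and Charpentier for $A_i$ replaces a score $Z$ by its rank $F_{Z|A_i}(Z)$ and then applies a common strictly increasing map. That map has no effect on later ranks. We therefore work with ranks and restore the scale at the end.

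Consider independent uniform signs $A_1,\dots,A_r$, put $\chi=A_1\cdots A_r$, and give $S$ the conditional density
$$1+\varepsilon\chi\,(2u-1),\qquad u\in[0,1],\quad 0<\varepsilon\le1.\tag{1}$$
Here $S$ is independent of each $A_i$, so every correction fixes it. Yet $S\ne f_B$, because $S$ depends on $\boldsymbol A$. Thus the identity between the sequential and global predictors, which those authors derive from their Proposition 5, does not hold in general.

## Optimal Fair Prediction by Riffle Corrections

Take an i.i.d. cohort $(S_x,\boldsymbol A^x)$, $x=1,\dots,N$.

**Definition 3.** *A riffle correction for $A_i$ acts separately on each $A_i$-group. For a group of size $n$, it draws $n$ fresh uniform variables on $[0,1]$, sorts them, and assigns them to the members in the order of their current scores.*

A *pass* corrects every attribute once. Its order is deterministic but arbitrary, and may change between passes. Let $U^t=(U^t_x)_{x\le N}$ be the scores after $t$ passes. Only the initial ranking matters, so we set $U_x^0=F_S(S_x)$. Every step preserves the ranking inside each cell.

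**Proposition 4 (The two limits).**

1. *For fixed $t$ and $N\to\infty$, the scores $U_x^t$ approach the ranks given by $t$ passes of the population mechanism, uniformly in $x$ and in probability.*
2. *For fixed $N$ and $t\to\infty$, the law of $U^t$ given the cohort converges in total variation to that of one riffle correction for the combined attribute $\boldsymbol A$. Unconditionally, the limiting scores are i.i.d. uniform and independent of all attributes of the cohort.*

In model (1) the two limits do not commute. Our first main result says how many passes suffice for the second to prevail.

**Theorem 5 (Recovery of the global barycenter).** *Fix the distribution, and let $t=t_N$ satisfy $t_N/N^{\gamma_r}\to\infty$ as $N\to\infty$. Then, for any orders of correction,*
$$\mathrm{MI}(U_1^t;\boldsymbol A^1)\to0,\qquad \max_{x\le N}\big|U_x^t-F_{S|\boldsymbol A^x}(S_x)\big|\to0\ \text{ in probability}.$$
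*Moreover, $Q_B(U_1^t)\to f_B(\boldsymbol X^1,\boldsymbol A^1)$ in $L^2$, so its risk tends to $\mathcal R(f_B)$.*

## Extension to Approximate Fairness

**Theorem 6 (Finite-sample bound).** *For every $N$, every $2\le k\le r$, and any orders of correction,*
$$\sum_{t\ge1}\mathcal U^{(k)}(U_1^t)^2\le C\,k^4r^2\,N^{\gamma_k}\,\mathcal I.$$
*In particular, stopping at a uniformly chosen pass among the first $T$ gives unfairness at most $Ck^2r\sqrt{N^{\gamma_k}\mathcal I/T}$.*

The number of cells enters only through $\mathcal I$, hence at most logarithmically.

The exponents have the following informal explanation. Sampling displaces a group by about $N^{-1/2}$. The commutator of two such displacements moves only their intersection, by about $N^{-1}$. Iterating commutators would suggest $N^{k-1}$ passes for $k$ attributes. Our proof instead uses the remaining $k-2$ attributes together to shift the unwanted cells by about $N^{-1/2}$, and takes a single commutator at that resolution. This costs one factor $\sqrt N$ for every $k\ge3$.

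## Data-Driven Procedure

The mechanism accepts any trained score with non-atomic laws, and a pass costs $O(rN\log N)$ operations. The final map $Q_B$ can be estimated without any sensitive attribute, because
$$Q_B(u)=\mathbb E[S\mid F_{S|\boldsymbol A}(S)=u].$$

Divide $[0,1]$ into $m$ equal bins and average the original scores of the individuals whose $U_x^t$ lies in each bin. By Theorem 5 and the law of large numbers, these averages converge in probability to the bin averages of $Q_B$. The latter converge to $Q_B$ in $L^2$ as $m\to\infty$. Computing the averages on an independent cohort and sorting them preserves the bound of Theorem 6.

## Case Study on a Synthetic Model

**Theorem 7 (The exponents are optimal).** *In model (1), for any orders of correction,*
$$\mathcal U^{(r)}(U_1^t)\ge\tfrac12\,\mathcal U^{(r)}(S)=2^{-r-3}\varepsilon$$
*in each of the following cases:*

1. *$r=2$ and $t\le c\,\varepsilon^2N$;*
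2. *$r\ge3$, $\varepsilon\le N^{-1/2}$ and $t\le c_rN^{3/2}$.*

Model (1) has $\mathcal I\le\varepsilon^2/3$. Theorems 6 and 7 therefore give, for fixed $r$ and large $N$,
$$\sup_{\mathbb P:\ \mathcal I>0}\ \frac1{\mathcal I}\sum_{t\ge1}\mathcal U^{(r)}(U_1^t)^2\ \asymp\ \begin{cases}N,&r=2,\\N^{3/2},&r\ge3.\end{cases}$$

## Conclusion

With sampled quantiles, correcting one attribute at a time does lead to the global barycenter in every order. The required number of passes grows with the cohort, so the global correction remains faster when attributes may be combined. For two attributes, Theorem 7 shows that the scale $N$ is necessary for a fixed distribution. For three or more, our lower bound uses a bias that decreases with $N$. We have not proved that a fixed distribution requires $N^{3/2}$ passes.

## Supplementary Materials

### A. Proof of main results

We condition on the attributes unless we explicitly average over them, and we identify a subgroup with its members. Unmarked integrals and norms refer to Lebesgue measure on $[0,1]^N$.

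An *$i$-chamber* is the polytope of vectors $U$ having a prescribed order inside each $A_i$-group. Under the uniform law on an $i$-chamber, the unordered scores of these groups are independent uniform samples. A correction resamples $U$ uniformly in its chamber. It therefore maps a density $\rho$ to $P_i\rho$, where the orthogonal projection $P_i$ averages over $i$-chambers. Define
$$\mathcal D(\Phi)^2=\sum_{i=1}^r\|\Phi-P_i\Phi\|^2.$$

**Proof of Proposition 4.** For part 1, argue by induction on the steps. Suppose the current scores are uniformly close to their population counterparts. The latter have continuous laws in each group. By Glivenko–Cantelli, the normalized within-group ranks are then uniformly close to the next population ranks. Uniform order statistics are uniformly close to these normalized ranks.

For part 2, the density after one step belongs to the finite-dimensional space of functions of the ranking. Two adjacent individuals from different cells differ in some attribute $A_i$, and swapping them preserves the $i$-chamber. Such swaps connect all rankings with the same within-cell orders. Hence the functions fixed by every $P_i$ are exactly the functions of the within-cell orders.

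A pass preserves the norm of a function only if every $P_i$ fixes that function. Each of the $r!$ pass operators is thus a strict contraction on the orthogonal complement of the common fixed space. The density converges to its average given the within-cell orders. Finally, these orders are independent and uniform given the attributes. ∎

**Lemma 8.** *Let $H(\rho)=\int\rho\log\rho$, where $\rho$ is the density of the scores given the attributes. A step decreases $H$ by $\mathrm{KL}(\rho\|P_i\rho)$. If $\delta_t$ is the decrease during pass $t$, then $\sum_t\mathbb E\delta_t\le N\mathcal I$. The density after any step of pass $t$ satisfies $\mathcal D(\sqrt\rho)^2\le r^2\delta_t$.*

*Proof.* The first claim follows from $\int\rho\log P_i\rho=H(P_i\rho)$. The initial density is a product with $\mathbb EH=N\mathcal I$, and $H\ge0$. For each $i$, some density in the pass is constant on $i$-chambers. Since $\|\sqrt\rho-\sqrt{\rho'}\|^2\le\mathrm{KL}(\rho\|\rho')$, the triangle inequality puts its square root within $\sqrt{r\delta_t}$ of $\sqrt\rho$. ∎

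**Lemma 9.** *Let $b$ be a smooth vector field such that $b_x=0$ when $U_x\in\{0,1\}$, and $b_x=b_y$ when $U_x=U_y$ with $x,y$ in the same $A_i$-group. On every $i$-chamber,*
$$\int\operatorname{div}b=0,\qquad\int(\operatorname{div}b)^2\le\int\sum_{x,y}(\partial_yb_x)^2.$$

*Proof.* The field $b$ is tangent to every face. So is $(b\cdot\nabla)b$, because the faces are flat. Apply the divergence theorem to $b$ and to $b\operatorname{div}b-(b\cdot\nabla)b$. The latter has divergence $(\operatorname{div}b)^2-\sum_{x,y}\partial_xb_y\,\partial_yb_x$. ∎

The next inequality is the core of the argument.

**Lemma 10.** *Let $G$ have order $k\ge2$. Let $\zeta$ be 1-Lipschitz with compact support in $(1/4,3/4)$, and put $\Theta=\sum_{x\in G}\zeta'(U_x)$. For every $\Phi\in L^2$,*
$$\Big|\int\Theta\,\Phi^2\Big|\le Ck^2N^{(1+\gamma_k)/2}\,\|\Phi\|\,\mathcal D(\Phi).$$

*Proof.* By mollification, assume that $\zeta$ is smooth. Normalize $\|\Phi\|=1$. Since $|\Theta|\le N$, we may assume $\mathcal D(\Phi)<1$ and prove the bound with any $d\in(\mathcal D(\Phi),1)$ in its place.

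After relabeling, $G=g_1\cap\dots\cap g_k$, where $g_i$ is a union of $A_i$-groups. Fix a smooth $0\le\xi\le1$, compactly supported in $(0,1)$ and equal to 1 on $[1/8,7/8]$. If $\mu_i=\Psi_i^2\,dU$ and $\|\Psi_1-\Psi_2\|\le s$, then for any function $\varphi$,
$$\Big|\int\varphi\,d\mu_1-\int\varphi\,d\mu_2\Big|\le s\big(\|\varphi\|_{L^2(\mu_1)}+\|\varphi\|_{L^2(\mu_2)}\big),\tag{2}$$
$$\int|\varphi|\,d\mu_1\le2\int|\varphi|\,d\mu_2+2s^2\sup|\varphi|.\tag{3}$$

**Case $k=2$.** Take $\Psi_i=P_i\Phi$ and $s=2d$. Put $\eta(u)=\xi(u)\int_0^u\zeta$. Then $\xi\eta'-\eta\xi'=\zeta$, so $\xi\eta''-\eta\xi''=\zeta'$. Define
$$\alpha_1=N^{-1/2}\sum_{x\in g_1}\xi'(U_x),\qquad\alpha_2=N^{-1/2}\sum_{x\in g_2}\eta'(U_x).$$
On an $i$-chamber, $\alpha_i$ has the law of a normalized sum of bounded, centered, independent variables. Hence $\int\alpha_i^4d\mu_i\le C$.

Let $R=d^{-1/2}$. Choose a smooth odd $\tau$, equal to the identity on $[-R,R]$, with $0\le\tau'\le1$ and $|\tau|\le2R$. By (3), $\int\tau(\alpha_j)^4d\mu_i\le C$ for all $i,j\in\{1,2\}$. Lemma 9, applied to $b_x=N^{-1/2}\tau(\alpha_2)\xi(U_x)\mathbf 1_{x\in g_1}$, gives
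$$\int\Big[\alpha_1\tau(\alpha_2)+\frac{\tau'(\alpha_2)}N\sum_{x\in G}(\xi\eta'')(U_x)\Big]d\mu_1=0.$$
We have $|\alpha_1-\tau(\alpha_1)|\,|\tau(\alpha_2)|\le2d\,\alpha_1^4$ and $|1-\tau'(\alpha_2)|\le d^2\tau(\alpha_2)^4$. Therefore
$$\int\Big[\tau(\alpha_1)\tau(\alpha_2)+\frac1N\sum_{x\in G}(\xi\eta'')(U_x)\Big]d\mu_1=O(d).$$
The same holds under $\mu_2$ with $\eta\xi''$ in place of $\xi\eta''$. Subtract the two identities. By (2), the product terms cancel up to $O(d)$, and replacing $\mu_i$ by $\Phi^2dU$ in the bounded terms costs $O(d)$. Thus $|\int\Theta\Phi^2|\le CNd$.

**Case $k\ge3$.** Put $w=1/(100\sqrt N)$ and $h=w/k$.

*Step 1: shifting the other groups.* Let $\phi_s$ be the flow of $\xi$. For $j\ge3$, let $T_j$ apply $\phi_h$ to the coordinates in $g_j$. These maps commute, and $T_j$ preserves $j$-chambers. Write $T_J=\prod_{j\in J}T_j$ and $T=T_3\cdots T_k$. With $z_j=\sum_{x\in g_j}\xi'(U_x)$, the expansion $\log\phi_s'=s\xi'+O(s^2)$ gives
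$$\log\det DT_J\ge h\sum_{j\in J}z_j-C.$$

We bound the integral over $\Omega=\{\sum_{j\ge3}z_j\ge0\}$. Its complement is treated identically with all shifts reversed.

On $\Omega$, some cyclic rotation of $(z_3,\dots,z_k)$ has nonnegative partial sums: start just after a minimal partial sum. Let $\Omega'$ be the set where a given rotation works. For its initial segments $J$, a change of variables gives $\|\mathbf 1_{\Omega'}\,\varphi\circ T_J\|\le C\|\varphi\|$. Moreover,
$$\Phi\circ T_{J\cup\{j\}}-\Phi\circ T_J=(\Phi-P_j\Phi)\circ T_{J\cup\{j\}}-(\Phi-P_j\Phi)\circ T_J.$$
Telescoping yields
$$\big\|\mathbf 1_{\Omega'}\big((P_2\Phi)\circ T-\Phi\big)\big\|\le C\sum_{j=2}^k\|\Phi-P_j\Phi\|\le C\sqrt k\,d.$$
There are fewer than $k$ rotations. Hence both
$$\Psi_1=\mathbf 1_\Omega P_1\Phi,\qquad\Psi_2=\mathbf 1_\Omega\cdot\big((P_2\Phi)\circ T\big)$$
lie within $\bar d=Ckd$ of $\mathbf 1_\Omega\Phi$. We may assume $\bar d\le N^{-1/4}$, since otherwise $|\Theta|\le N$ proves the lemma. In particular, the measures $\mu_i=\Psi_i^2dU$ have bounded mass.

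Let $I=[1/6,5/6]$ and
$$V_y=U_y-h\,\#\{j\ge3:y\notin g_j\}.$$
Then $|V_y-U_y|\le w$. Also $V_y=U_y$ on $G$, whereas $|V_y-U_y|\ge h$ on $(g_1\cap g_2)\setminus G$. If $V_y\in I$, then $\xi'(U_y)=0$ and $(TU)_y=V_y+(k-2)h$.

Fix which coordinates of $V$ lie in $I$, and fix all the others. The density of $\mu_2$ is then constant on the 2-chambers of the remaining $V$-coordinates. The same holds for $\mu_1$, the $U$-coordinates and 1-chambers. Lemma 9 applies on these slices.

*Step 2: isolating $G$.* Fix a smooth even $\sigma$, supported in $(-1,1)$ and equal to 1 near 0. Set
$$\kappa(u,v)=\tfrac12\,\sigma\Big(\frac{v-u}h\Big)\int_u^v\zeta.$$
This antisymmetric kernel is supported in $[1/4-h,3/4+h]^2\cap\{|u-v|<h\}$. Denote its partial derivatives by subscripts. Its second derivatives are $O(h^{-1})$, and $\kappa_{112},\kappa_{122}$ are $O(h^{-2})$. These bounds use only $|\zeta|,|\zeta'|\le1$. On the diagonal, $\kappa_{22}=-\kappa_{11}=\zeta'/2$.

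Define two vector fields and a function:
$$b_x=\mathbf 1_{x\in g_1}\sum_{y\in g_2}\kappa_2(U_x,V_y),\qquad\tilde b_y=\mathbf 1_{y\in g_2}\sum_{x\in g_1}\kappa_1(U_x,V_y),$$
$$W=\sum_{x\in g_1,\,y\in g_2}\kappa_{12}(U_x,V_y).$$
In their divergences, the extra terms from $x=y$ vanish unless $x\in G$. Thus $\operatorname{div}b=W+\Theta/2$ and $\operatorname{div}\tilde b=W-\Theta/2$. Lemma 9 gives
$$\tfrac12\int\Theta\,d(\mu_1+\mu_2)=\int W\,d\mu_2-\int W\,d\mu_1.\tag{4}$$

*Step 3: the second moment of $W$.* Put $\beta(u)=\sum_{y\in g_2}\kappa_{12}(u,V_y)$ and
$$M=\sum_{x\in g_1}\beta(U_x)^2,\qquad M'=\sum_{x\in g_1,\,y\in g_2}\kappa_{22}(U_x,V_y)^2.$$
Lemma 9 bounds $\int(\operatorname{div}b)^2d\mu_1$ by $2\int(M+M')\,d\mu_1$.

Let $\mathcal G$ be the event that each subinterval of $I$ of length $4w$ contains at most $\sqrt N$ of the $U_x$. On a slice of $\mu_1$, the points in $I$ form a uniform sample of size at most $N$. A subinterval of length $8w$ then has mean count at most $0.12\sqrt N$. Chernoff's bound and a covering give $\mu_1(\mathcal G^c)\le C\sqrt Ne^{-\sqrt N}$. Since $M+M'\le Ck^2N^4$ everywhere, $\mathcal G^c$ contributes at most $Ck^2$.

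On $\mathcal G$, each sum over $y$ has at most $\sqrt N$ nonzero terms. This gives $M'\le Ck^2N^{5/2}$ and $M\le Ck^2N^3$. Sobolev's inequality on intervals of length $h$ also gives
$$M\mathbf 1_{\mathcal G}\le C\sqrt N\int_0^1\big(h^{-1}\beta(u)^2+h\beta'(u)^2\big)du.$$
Under $\mu_2$, both $\beta(u)$ and $\beta'(u)$ are conditionally sums of independent variables. These are centered because $\int_I\kappa_{12}(u,v)\,dv=0$ for every $u$. Hence
$$\int\beta(u)^2d\mu_2\le CN/h,\qquad\int\beta'(u)^2d\mu_2\le CN/h^3.$$
It follows that $\int M\mathbf 1_{\mathcal G}\,d\mu_2\le Ck^2N^{5/2}$. By (3),
$$\int M\mathbf 1_{\mathcal G}\,d\mu_1\le Ck^2(N^{5/2}+N^3\bar d^{\,2})\le Ck^2N^{5/2}.$$

Therefore $\|W\|_{L^2(\mu_1)}\le CkN^{5/4}$. Exchanging $(U,g_1,\mu_1)$ with $(V,g_2,\mu_2)$ gives the same bound under $\mu_2$. Finally, (2) and (4) yield
$$\Big|\int_\Omega\Theta\Phi^2\Big|\le CkN^{5/4}\bar d\le Ck^2N^{5/4}d.\qquad∎$$

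**Lemma 11.** *Let $\rho$ be a probability density depending only on the ranking. For $G$ of order $k\ge2$ and $u\in[0,1]$, put $\theta=N^{-1}\sum_{x\in G}(\mathbf 1_{U_x\le u}-u)$. Then*
$$\Big|\int\theta\rho\Big|\le Ck^2N^{(\gamma_k-1)/2}\mathcal D(\sqrt\rho).$$
*If $G$ is a cell, then also*
$$\int\theta^2\rho\le C_r\big(N^{(\gamma_r-1)/2}\mathcal D(\sqrt\rho)+N^{-1/4}\big).$$

*Proof.* Enumerate as $I_j$ the intervals $[0,2^{-l}]$ and $[1-2^{-l},1]$, $l\ge0$. Their open middle halves cover $(0,1)$. Take a partition of unity $\psi_j$, compactly supported in these halves, with $|\psi_j'|\le C/|I_j|$.

The function $\zeta(v)=\min(u,v)-uv$ has derivative $\mathbf 1_{v\le u}-u$ and satisfies $|\zeta(v)|\le\min(v,1-v)$. So each $\psi_j\zeta$ is $C$-Lipschitz.

Fix which coordinates lie in $I_j$, let $N_j$ be their number, and fix the other coordinates. After rescaling $I_j$, apply Lemma 10 to $\psi_j\zeta$ on this slice. The restriction of $P_i\Phi$ is constant on the $i$-chambers of the slice. Hence the quantities $\mathcal D^2$ of the slices integrate to at most $\mathcal D(\Phi)^2$. By Cauchy–Schwarz,
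$$\Big|\int\sum_{x\in G}(\psi_j\zeta)'(U_x)\,\Phi^2\Big|\le Ck^2\Big(\int N_j^{1+\gamma_k}\Phi^2\Big)^{1/2}\mathcal D(\Phi).$$

Suppose $\Phi^2\le4\rho$. The unordered scores form a uniform sample under $\rho$, so the last integral is at most $4N^{1+\gamma_k}|I_j|$. Since $\sum_j|I_j|^{1/2}<\infty$, we obtain
$$\Big|\int\theta\Phi^2\Big|\le Ck^2N^{(\gamma_k-1)/2}\mathcal D(\Phi).\tag{5}$$
Taking $\Phi=\sqrt\rho$ proves the first claim.

For the second, take $\Phi_\pm=(1\pm\theta)\sqrt\rho$. On an $i$-chamber, $N\theta$ is a 1-Lipschitz function of a binomial count, namely the number of scores below $u$ in the $A_i$-group containing $G$. Thus $\theta$ has conditional variance at most $1/N$. Comparing $\Phi_\pm$ with $(1\pm P_i\theta)P_i\sqrt\rho$ gives
$$\mathcal D(\Phi_\pm)\le2\mathcal D(\sqrt\rho)+\sqrt{r/N}.$$
Apply (5) and use $\Phi_+^2-\Phi_-^2=4\theta\rho$. ∎

**Proof of Theorem 6.** By exchangeability, $U_1^t$ is uniform and the difference in Definition 2 equals $\mathbb E\theta(U^t)$. Average Lemma 11 over the attributes and apply Lemma 8:
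$$\mathcal U^{(k)}(U_1^t)^2\le Ck^4r^2N^{\gamma_k-1}\,\mathbb E\delta_t.$$
Sum over $t$. The statement about random stopping follows by convexity and Cauchy–Schwarz. ∎

**Proof of Theorem 5.** Here constants may also depend on $r$ and the number of cells. Write $\gamma=\gamma_r$, and let $\rho$ be the density after the first step of pass $t$. We first prove that, for integers $N\ge n_0\ge2$,
$$H(\rho)/N\le C(N^{\gamma-1}\delta_t)^{1/4}+Cn_0^{-1/8}+C(n_0)\,\delta_t.\tag{6}$$

*Step 1: windows of ranks.* The density $\rho$ is symmetric within cells. It therefore depends only on the word $\mathsf w$ that lists the cells in increasing order of score. On words, $P_i$ averages over all interleavings of the subwords formed by the $A_i$-groups. The *content* of a word is its vector of letter counts.

For a window $J$ of consecutive ranks, let $\rho_J$ be the density of $\mathsf w_J$, given its content, relative to the uniform arrangement. Regard it as a density for a cohort of size $|J|$. Put $d_J^2=\mathbb E\,\mathcal D(\sqrt{\rho_J})^2$, averaging over the content.

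In counting measure, the square root of a marginal law is the $\ell^2$ norm of the square root of the joint law over the remaining letters. This operation contracts $\ell^2$ distances. It also sends functions of the $A_i$-subwords of $\mathsf w$ to functions of those of $\mathsf w_J$. Hence
$$d_J\le\mathcal D(\sqrt\rho)\le r\sqrt{\delta_t}.\tag{7}$$

For $r=2$, every partition into windows satisfies the stronger bound
$$\sum_Jd_J^2\le\delta_t.\tag{8}$$
Indeed, the attribute just corrected contributes zero to $d_J$. Let $i$ be the other one. Then $\mathrm{KL}(\rho\|P_i\rho)\le\delta_t$ is the mean relative entropy of $\mathsf w$, given its $A_i$-subwords, with respect to uniform interleaving. By the chain rule, conditioning both laws on the subwords of every window can only lower this quantity. The reference law then becomes a product over windows. Superadditivity and convexity give $\sum_J\mathbb E\,\mathrm{KL}(\rho_J\|P_i\rho_J)\le\delta_t$, which implies (8).

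*Step 2: splitting the entropy.* Let $H_J$ be the mean relative entropy of $\mathsf w_J$, given all letters outside $J$, with respect to the uniform arrangement. For the full window this is $H(\rho)$.

Split a window of length $n$ into $J'$ and $J''$, with $|J'|=\lfloor n/2\rfloor=un$. Let $\pi_J$ be the probability of the observed content of $J'$ under a uniform arrangement of $J$. Since conditioning reduces Shannon entropy,
$$H_J\le\mathbb E[-\log\pi_J]+H_{J'}+H_{J''}.$$

Let $n_{\boldsymbol a}$ and $m_{\boldsymbol a}$ count the letter $\boldsymbol a$ in $J$ and $J'$. The standard entropy bounds for binomial coefficients give
$$-\log\pi_J\le C\log n+\sum_{\boldsymbol a}n_{\boldsymbol a}\,\mathrm{kl}\Big(\frac{m_{\boldsymbol a}}{n_{\boldsymbol a}}\Big\|u\Big)\le C\log n+C\sum_{\boldsymbol a}|m_{\boldsymbol a}-un_{\boldsymbol a}|,$$
where $\mathrm{kl}$ is binary relative entropy and $u\in[1/3,1/2]$.

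In the cohort with density $\rho_J$, the quantity $m_{\boldsymbol a}-un_{\boldsymbol a}$ differs from $n\theta$ by at most $|\#\{x:U_x\le u\}-un|$. This error has mean at most $\sqrt n$. The second part of Lemma 11 therefore gives
$$\mathbb E[-\log\pi_J]\le Cn\big(n^{(\gamma-1)/4}d_J^{1/2}+n^{-1/8}\big).$$

Halve all windows repeatedly until their lengths lie in $[n_0,2n_0]$. Use (7) if $r\ge3$, and use (8) with Jensen's inequality if $r=2$. The sums over generations are geometric, and they give the first two terms of (6).

For a terminal window, fix the letters outside it. By the proof of Proposition 4, $\mathcal D$ vanishes only on constant functions of its word. There are finitely many possible contents, so relative entropy on this slice is at most $C(n_0)$ times $\mathcal D^2$ of the square-root density. Averaging over slices gives $H_J\le C(n_0)\mathcal D(\sqrt\rho)^2$. This proves (6).

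*Step 3: conclusion.* Some pass $t\le t_N$ has $\mathbb E\delta_t\le N\mathcal I/t_N$. Average (6) over the attributes at this pass, and recall that $H$ never increases. Letting $N\to\infty$ and then $n_0\to\infty$ shows that $\mathbb EH=o(N)$ after pass $t_N$.

Let $\pi$ be the law of i.i.d. attributes with independent uniform scores. Then $\mathbb EH$ is the relative entropy of $(\boldsymbol A^x,U_x^{t_N})_{x\le N}$ with respect to $\pi$. Superadditivity gives $\mathrm{MI}(U_1^{t_N};\boldsymbol A^1)\le\mathbb EH/N\to0$.

Fix $s>0$. Let $B$ be the event that some cell is empty or has an empirical score distribution farther than $s$ from uniform in Kolmogorov distance. Then $\pi(B)$ is exponentially small in $N$. The entropy inequality gives
$$\mathbb P(B)\le\frac{\mathbb EH+\log2}{\log(1/\pi(B))}\to0.$$

Within each cell, $U_x^{t_N}$ and $F_{S|\boldsymbol A^x}(S_x)$ have the same order, and both empirical distributions tend to uniform. Their maximal difference thus tends to zero in probability. Both variables are uniform for $x=1$. Approximating $Q_B$ in $L^2(0,1)$ by continuous functions now proves the last claim. ∎

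### B. Proof of the lower bounds

We prove Theorem 7. Expectations now include the attributes. Put $L=\sum_x\chi_x(2U_x-1)$. Initially, $\mathbb EL=N\varepsilon/3$ and $\mathcal U^{(r)}=2^{-r-2}\varepsilon$. At every time, integration by parts in each cell gives
$$|\mathbb EL|/N\le2^{r+1}\,\mathcal U^{(r)}(U_1).$$
It therefore suffices to show $\mathbb EL\ge N\varepsilon/4$. We may assume $t\ge1$.

**Two attributes.** Since $P_i^2=P_i$, we can delete repeated steps and assume that the attributes alternate. Let $s_{xy}=\operatorname{sign}(U_x-U_y)$, and define
$$M_i=\sum_{x,y:\,A_i^x=A_i^y}\chi_xs_{xy},\qquad\Sigma_i=\sum_xA_i^x,\qquad L_i=\sum_xA_i^x(2U_x-1).$$
A correction for $A_i$ preserves $M_i$. By antisymmetry, $M_1-M_2=\sum_{x,y}A_2^xA_1^ys_{xy}$.

Suppose $x$ lies in an $A_i$-group of size $m$. The sum of $s_{xy}$ over that group equals $(m+1)P_i(2U_x-1)$. The sum over the other group has conditional mean $(N-m)P_i(2U_x-1)$. Consequently,
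$$P_1(M_1-M_2)=P_1(L+\Sigma_1L_2),\qquad|P_iL-2M_i/N|\le|\Sigma_i|+2.\tag{9}$$
The first identity also holds with the attributes exchanged.

Under $P_i\rho$, the variable $L_i$ has the law of a sum of $N$ independent centered variables in $[-1,1]$. Hoeffding's lemma and the entropy inequality give $|\int L_i\rho|\le\sqrt{2N\,\mathrm{KL}(\rho\|P_i\rho)}$.

Let $m_n$ be $\mathbb EM_i$ after step $n$, where $i$ is the attribute corrected at that step. Directly from model (1), $m_1=N(N-1)\varepsilon/6$. Using (9), $|L|\le N$, $\mathbb E\Sigma_i^2=N$ and Lemma 8, we obtain
$$|m_n-m_1|\le Nn+N\sqrt{2nN\mathcal I}.$$
By the second part of (9), after $1\le n\le N$ steps we have $\mathbb EL/N\ge\varepsilon/3-C\sqrt{n/N}$. This proves part 1.

**Three or more attributes.** Work in $L^2(\pi)$, where $\pi$ makes all signs and scores independent and uniform. We construct $\Lambda$ such that
$$\|\Lambda-L\|\le C_r,\qquad\|\Lambda-P_i\Lambda\|^2\le C_rN^{-1/2}\quad\text{for all }i.\tag{10}$$

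Let $h=N^{-1/2}$ and $\omega_{xy}=1+\sum_jA_j^xA_j^y$. Choose a smooth nondecreasing $\psi$, equal to 0 on $(-\infty,0]$ and to 1 on $[h,\infty)$, with $\psi'\le C/h$. Set
$$\Lambda=\frac2{N-1}\sum_{x\ne y}\omega_{xy}\chi_y\,\psi(U_y-U_x)-\sum_y\chi_y.$$
For a centered kernel $q_{xy}$, Hoeffding's decomposition gives
$$\Big\|\frac1{N-1}\sum_{x\ne y}q_{xy}\Big\|^2\le C\big(N\|\mathbb E[q\mid x]\|^2+N\|\mathbb E[q\mid y]\|^2+\|q\|^2\big).\tag{11}$$
The kernel of $\Lambda-L$ is $2\chi_y(\omega_{xy}\psi(U_y-U_x)-U_y)$. It is bounded, its projection on $x$ is zero, and its projection on $y$ is $O(h)$. This proves the first bound in (10).

For the second, we use the Poincaré inequality for the uniform law on the simplex $\{s_0+\dots+s_m=1,\ s_l\ge0\}$:
$$\operatorname{Var}\varphi\le\frac1{m+1}\,\mathbb E\sum_ls_l(\partial_l\varphi)^2.$$
This follows from the spectral gap of the Wright–Fisher operator, whose eigenvalue in degree $j$ is $j(j+m)$ (see Stannat 2000). Apply it to the spacings of each of the two $A_i$-groups $g$ and tensorize:
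$$\|\Lambda-P_i\Lambda\|^2\le\sum_g\mathbb E_\pi\Big[\frac1{|g|+1}\int_0^1\Gamma_g(u)^2du\Big],\qquad\Gamma_g(u)=\sum_{x\in g}\mathbf 1_{U_x>u}\,\partial_x\Lambda.\tag{12}$$

The variable $\Gamma_g(u)$ has the form in (11), with
$$q_{xy}=2\omega_{xy}\chi_y\,\psi'(U_y-U_x)\big(\mathbf 1_{y\in g,\,U_y>u}-\mathbf 1_{x\in g,\,U_x>u}\big).$$
Clearly $\|q\|^2\le C_r/h$. Its projection on $x$ vanishes, because $\chi_y$ has degree $r\ge3$ in the signs of $y$ and the remaining factor has degree at most two.

Next, $\mathbb E[\omega_{xy}\mid y]=1$ and $\mathbb E[\omega_{xy}\mathbf 1_{x\in g}\mid y]=\mathbf 1_{y\in g}$. Hence
$$\mathbb E[q\mid y]=2\chi_y\mathbf 1_{y\in g}\int_0^1\psi'(U_y-v)\big(\mathbf 1_{U_y>u}-\mathbf 1_{v>u}\big)dv.$$
This is bounded by 2 and vanishes unless $|U_y-u|\le h$. By (11),
$$\|\Gamma_g(u)\|^2\le C_r(Nh+1/h)\le C_r\sqrt N.$$
The event $|g|<N/4$ has probability at most $e^{-N/8}$, and $|\Gamma_g|\le C_rN/h$ everywhere. Thus (12) proves the second bound in (10).

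Finally, let $\rho_n$ be the density relative to $\pi$ after $n$ steps. For $\varepsilon\le N^{-1/2}$, Pythagoras gives
$$\sum_{n\ge1}\|\rho_n-\rho_{n-1}\|^2\le\|\rho_0-1\|^2=(1+\varepsilon^2/3)^N-1\le N\varepsilon^2.$$
The increment at a step for $A_i$ is orthogonal to $P_i\Lambda$. By (10) and Cauchy–Schwarz,
$$|\langle\rho_n-\rho_0,L\rangle|\le C_r\,\varepsilon\sqrt N\,\big(1+\sqrt n\,N^{-1/4}\big).$$
For $n=rt$ and $1\le t\le c_rN^{3/2}$, with $c_r$ small enough, this is at most $N\varepsilon/12$. Hence $\mathbb EL\ge N\varepsilon/4$, which proves part 2. ∎
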